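# The Capacity of Riemannian Graph Neural Networks: When Curvature Removes Over-Squashing

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been suggested that a graph neural network (GNN) can avoid over-squashing if its features lie in a manifold whose curvature is adapted to the graph. We determine what such a manifold can achieve. On any manifold with Ricci curvature bounded below, the information that a node retains is at most the two-thirds power of the norm of its Jacobian bounds, up to factors in the dimension and logarithms. The hyperbolic plane attains this law. For every graph of bounded degree we then compute the critical per-layer gain for lossless message passing. Above it, a two-dimensional hyperbolic GNN retains its entire receptive field at every depth. Below it, every manifold needs exponential width. Negative curvature therefore gives an exponential advantage over flat space, but adapting the curvature to the graph never lowers the threshold. On regular trees we obtain the exact growth rate of retained information at every gain.

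## 1 Introduction

A message-passing network stores a growing receptive field in a feature of fixed size. Alon and Yahav [1] named the resulting loss *over-squashing* and explained it by counting bits. Most later theory measures it by the Jacobian of one node's feature with respect to another node's input [2, 3]. Recent work argues that low sensitivity and low capacity are distinct failures [4, 5], and the known counting bounds for capacity assume a fixed number of bits per coordinate [1, 5].

Balla [6] proposed to treat over-squashing by changing the feature space. Her hypothesis is that negative curvature provides room for more information, and that a manifold of variable curvature matched to the graph should do best. She derives an upper bound on the Jacobian and leaves open whether curvature actually compensates for the graph's bottlenecks. The room in hyperbolic space is well understood for static tasks, such as embedding trees [7, 8], learning hierarchies with Lipschitz readouts [9], and associative memory [10]. Message passing is harder, because a feature must encode every *assignment of inputs* to a tree, and the code must be computed locally by stable maps.

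We settle both parts of the hypothesis in terms of representational capacity. Our main theorem converts Jacobian bounds into a sharp bound on information, for every manifold with a lower Ricci bound. Its proof uses a topological constraint on continuous layers in addition to volume comparison. We then construct hyperbolic networks that match the bound. The first part of the hypothesis is true, even for the architecture studied in [6] with suitable activations. The second part is false at the exponential scale: on no graph does any manifold have a lower threshold for lossless propagation than the hyperbolic plane.

## 2 Riemannian GNNs

Appendix A collects the geometric background. Throughout, $(\mathcal M,g)$ is a complete connected Riemannian manifold of dimension (width) $d$, with distance $d_g$ and
$$\operatorname{Ric}\ge-(d-1)\kappa^2,\qquad \kappa\ge0 .$$
The curvature may vary and change sign. We write $\mathbb H^2$ for the plane of curvature $-1$. Features are read at a resolution $0<\varepsilon\le\min\{1,1/\kappa\}$. Logarithms are natural, and $C,c$ denote positive universal constants.

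Let $G$ be a finite or infinite graph of bounded degree. Let $\tilde{\mathbf A}$ be its symmetrically normalized adjacency matrix with self-loops, and let $\mathcal N(i)$ include $i$. The architecture of [11, 6] is
$$\mathbf x_i^{(t+1)}=\sigma_t\Big(\exp_{\mathbf p_t}\Big(\sum_{j\in\mathcal N(i)}\tilde{\mathbf A}_{ij}\mathbf W^{(t)}\log_{\mathbf p_t}\mathbf x_j^{(t)}\Big)\Big).\tag{1}$$
More generally, a *Riemannian GNN* (RGNN) may use any update $\mathcal M^{\mathcal N(i)}\to\mathcal M$ at each node and layer. It has **gain** $w$ with constant $C_0$ if any two runs $\mathbf x,\mathbf y$ started at a layer $t'<t$ satisfy
$$d_g(\mathbf x_i^{(t)},\mathbf y_i^{(t)})\le C_0\,w^{t-t'}\sum_j(\tilde{\mathbf A}^{t-t'})_{ij}\,d_g(\mathbf x_j^{(t')},\mathbf y_j^{(t')}).\tag{2}$$
This is the shape of the Jacobian bounds in [2, 3, 6]. The gain is *strict* if $C_0=1$, which can be checked one layer at a time.

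Node $j$ holds a bit $s_j$. Its two possible input features are the ends of a geodesic of length at most $D_0$, which we parametrize by $[0,1]$. The feature $\mathbf x_i^{(\ell)}$ is then a function $f:[0,1]^n\to\mathcal M$ of the $n$ inputs in its receptive field, and
$$d_g(f(u),f(v))\le\sum_{j=1}^nK_j|u_j-v_j|\tag{3}$$
with *sensitivities* $K_j=C_0D_0w^\ell(\tilde{\mathbf A}^\ell)_{ij}$. Our impossibility results use only (3).

Let $s$ be uniform on $\{0,1\}^n$. The **retained information** $H_\varepsilon(f)$ is the least Shannon entropy of $Q(s)$ over all maps $Q$ such that $Q(s)=Q(s')$ implies $d_g(f(s),f(s'))\le\varepsilon$. Any label that can be decoded from $f(s)$ under perturbations of size $\varepsilon$ has entropy at most $H_\varepsilon(f)$. We call $f$ **lossless** if the $2^n$ points $f(s)$ are pairwise more than $\varepsilon$ apart, that is, if $H_\varepsilon(f)=n\log2$.

## 3 Capacity Analysis

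The first step uses only continuity and the dimension of $\mathcal M$. It is an overlap statement in the spirit of Gromov [12], and we derive it from his waist inequality [13, 14] in Appendix C.

**Lemma 1.** *Let $F:[0,1]^m\to\mathcal M$ be continuous, with $m\le n$. There is a point $\mathbf p$ in its image such that at least a fraction $\alpha=(200dn^2)^{-2d}$ of the vertices $s\in\{0,1\}^m$ can be moved into $F^{-1}(\mathbf p)$ by changing at most $4d$ coordinates.*

Given sensitivities $K_1,\dots,K_n$, define
$$\Gamma=\min_{J\subseteq[n]}\Big\{|J|+\Big(\kappa^2\sum_{j\notin J}K_j^2\Big)^{1/3}\Big\},\qquad \Lambda=\log\Big(3dn\Big(1+\frac1\varepsilon\sum_jK_j\Big)\Big).$$
For an RGNN with the other parameters fixed, $\Lambda=O(\ell+\log d)$.

**Theorem 1 (two-thirds law).**

*(a) Every $f:[0,1]^n\to\mathcal M$ satisfying (3) has*
$$H_\varepsilon(f)\le Cd\Lambda+Cd^{4/3}\Lambda^{2/3}\,\Gamma .$$

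*(b) For $\mathcal M=\mathbb H^2$, $\kappa=1$ and any $K_1,\dots,K_n\ge0$, some $f$ satisfying (3) has*
$$H_\varepsilon(f)\ge c\,\Gamma/\log(3n)-1 .$$

Part (a) is proved in Appendix D by applying Lemma 1 to random faces of the cube. Hypercontractivity then shows that most faces share a short list of points $\mathbf p$. Part (b) is proved in Appendix F.

If $\operatorname{Ric}\ge0$, as for Euclidean space, spheres and their products, then $\Gamma=0$. A network of fixed width then retains only $O(\ell)$ bits, whatever its gain.

Now suppose that $f$ is lossless and all $K_j\le K$. Taking $J=\emptyset$ gives $n\le Cd\Lambda+C(d^4\Lambda^2\kappa^2K^2n)^{1/3}$, and hence $n\le Cd\Lambda+Cd^2\Lambda\kappa K$. Since $K>\varepsilon$ and $\kappa\le1/\varepsilon$,
$$n\le Cd^2\Lambda K/\varepsilon.\tag{4}$$
**Non-vanishing Jacobians are therefore not enough. At fixed width, keeping $n$ bits requires a Jacobian of order $n$, up to a logarithm, in every geometry.**

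## 4 Results for Hyperbolic GNNs

We now show that message passing attains these limits. Define
$$\Phi(t)=\sup_i\sum_{j:\,(\tilde{\mathbf A}^t)_{ij}>0}\frac1{(\tilde{\mathbf A}^t)_{ij}},\qquad w_*(G)=\lim_{t\to\infty}\Phi(t)^{1/t}.$$
Every positive entry $(\tilde{\mathbf A}^{t+t'})_{ij}$ is at least some positive product $(\tilde{\mathbf A}^t)_{iz}(\tilde{\mathbf A}^{t'})_{zj}$. Thus $\Phi$ is submultiplicative, the limit exists, and $\Phi(t)\ge w_*^t$. A family of finite graphs is covered by taking its disjoint union.

**Theorem 2 (critical gain of a graph).**

*(a) Suppose $\Phi(t)\le Du^t$ for $0\le t\le\ell$, where $\ell=\infty$ is allowed, and let $w>u$. There is an RGNN in $\mathbb H^2$ with strict gain $w$ that is lossless at every node and every depth up to $\ell$. It stays lossless if all features are moved by up to $\varepsilon$ after each layer. The ratio $D_0/D$ depends only on $w/u$.*

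*(b) If an RGNN of gain $w$ on any $\mathcal M$ is lossless at every node at depth $\ell$, then*
$$\Phi(\ell)\le Cd^2\Lambda^2C_0D_0\,w^\ell/\varepsilon,$$
*where $\Lambda$ is replaced by its supremum over the nodes.*

The proof is in Appendix E. For $w>w_*(G)$, two hyperbolic dimensions suffice at all depths. For $w<w_*(G)$, the width must be at least $(w_*/w)^{\ell/2-o(\ell)}$. This holds even if the manifold is chosen for the graph and the depth, provided $C_0$, $D_0$ and $1/\varepsilon$ grow subexponentially.

On regular trees we can also determine how much survives below the threshold. Fix a node $i$ of the $(b+1)$-regular tree, $b\ge2$. Place bits on the $b^\ell$ nodes at distance $\ell$ in $b$ of its branches, and fix all other inputs. Let $\mathcal R(w)$ be the supremum of
$$\limsup_{\ell\to\infty}\ \frac1\ell\log\big(1+H_\varepsilon(\mathbf x_i^{(\ell)})\big)$$
over sequences of RGNNs of gain $w$ in which $\mathcal M$, $C_0$ and $D_0$ do not depend on $\ell$.

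**Theorem 3 (exact rate on trees).** *With $\lambda=w/(b+2)$,*
$$\mathcal R(w)=\begin{cases}0&\lambda\le b^{-1/2},\\ \tfrac13\log(b\lambda^2)&b^{-1/2}\le\lambda\le b,\\ \log b&\lambda\ge b.\end{cases}$$
*The supremum is unchanged if $\mathcal M$ ranges only over products of hyperbolic planes. Over manifolds with $\operatorname{Ric}\ge0$ it is $0$ for every $w$.*

The proof is in Appendix F, and Appendix B works out the binary tree.

The networks in Theorems 2 and 3 use node-dependent updates. On regular graphs, architecture (1) with shared parameters already reaches the threshold. Let the nodes carry labels from a finite alphabet. Define the *computation tree* $c^t(i)$ by letting $c^0(i)$ be the label of $i$ and $c^{t+1}(i)$ the multiset of $c^t(j)$ over $j\in\mathcal N(i)$. On a regular graph, the feature computed by (1) depends only on this tree.

**Theorem 4 (the standard architecture).** *Fix $b\ge2$ and a finite alphabet.*

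*(a) Let $w>b(b+2)$. There are input features in $\mathbb H^2$, base points $\mathbf p_t$ and $w$-Lipschitz activations $\sigma_t:\mathbb H^2\to\mathbb H^2$ for which (1), with $\mathbf W^{(t)}=\mathbf I$, has the following properties on all $(b+1)$-regular graphs.*

- *It has strict gain $w$ on convex sets $\Omega_t$, where $\Omega_0$ contains the inputs and layer $t$ maps features in $\Omega_t$ into $\Omega_{t+1}$.*
- *At every depth, nodes with different computation trees have features more than $\varepsilon$ apart, even if all features are moved by up to $\varepsilon$ after each layer.*

*(b) If $w<b(b+2)$ and the alphabet has at least $6b$ letters, no RGNN of gain $w$ on any $\mathcal M$ separates different computation trees by more than $\varepsilon$ at all depths.*

The proof is in Appendix G.

## 5 Discussion

Curvature sets the rate at which sensitivity can be exchanged for capacity. With nonnegative Ricci curvature, capacity is logarithmic in the Jacobian. With negative curvature it can be polynomial, with exponent exactly $2/3$. The critical gain $w_*(G)$ depends on the graph, but the same manifold attains it for all graphs. For lossless propagation there is thus no need to find the graph-adapted manifold assumed in [6].

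These results concern representation. Our updates and activations are constructed, vary with the layer, and are not shown to be learnable. Resolution is measured in the Riemannian metric. Storing a point of $\mathbb H^2$ at radius $R$ to this resolution takes $\Theta(R)$ digital bits (compare [8]), so curvature saves width and gain but not memory. This is consistent with the counting bounds of [1, 5].

We leave three questions open: the optimal power of $d$ in Theorem 1, the rate below $w_*(G)$ on general graphs, and whether the middle regime of Theorem 3 can be attained with strict gain.

## A Riemannian Geometry and Other Tools

We write $[x]_0^1=\min\{1,\max\{0,x\}\}$.

### A.1 Volume

A closed ball of radius $R$ in $\mathcal M$ can be partitioned into at most $e^{\Pi(R)}$ sets of diameter at most $\varepsilon$, where
$$\Pi(R)=d\log(1+8R/\varepsilon)+2d\kappa R.\tag{5}$$
To see this, take a maximal subset of the ball with pairwise distances above $\varepsilon/2$, and assign each point to a nearest member. The $\varepsilon/4$-balls around the members are disjoint, and all lie within $2R+\varepsilon/4$ of the member whose ball has least volume.

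By Bishop–Gromov comparison [15], the number of members is at most $V(a\varepsilon/4)/V(\varepsilon/4)$. Here $a=1+8R/\varepsilon$ and $V(r)=\int_0^r(\sinh(\kappa t)/\kappa)^{d-1}dt$, read as a limit when $\kappa=0$. The inequality $\sinh(ax)\le ae^{(a-1)x}\sinh x$ gives (5).

### A.2 The Hyperbolic Plane and Stars

We use coordinates $(x,h)$ on $\mathbb H^2$ with metric $dh^2+e^{-2h}dx^2$, so $x+ie^h$ is the upper half-plane coordinate. The gradients of $h$ and $x$ have norms $1$ and $e^h$. The sets $\{h\ge h_0\}$ are convex, and
$$d_g\big((x,0),(x',0)\big)=2\operatorname{arsinh}(|x-x'|/2)\ge2\log|x-x'|.\tag{6}$$

For a finite set $W$, let $\operatorname{Star}(W)$ be $W\times[0,1]$ with all points $(\omega,0)$ identified, carrying the path metric. The point $(\omega,\mu)$ has *label* $\omega$ and *margin* $\mu$.

Continuous functions $\varphi_\omega$ with values in $[0,1]$, at most one of which is positive at each point, define a map into the star. If each is $a$-Lipschitz, this map is $2a$-Lipschitz. On a convex subset of $\mathbb H^2$ it is $a$-Lipschitz as soon as each $\varphi_\omega$ is locally $a$-Lipschitz where it is positive. Indeed, a geodesic can change label only by passing through margin $0$.

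**Lemma 2.** *Let $|W|\ge2$ and $r\ge\log|W|$. There are a $2r$-Lipschitz map $E_r:\operatorname{Star}(W)\to\mathbb H^2$ and a $(1/r)$-Lipschitz map $\pi_r:\mathbb H^2\to\operatorname{Star}(W)$ with*
$$\pi_rE_r(\omega,\mu)=(\omega,[2\mu-1]_0^1).$$

*Proof.* Let $E_r$ send the legs to equally spaced geodesic segments of length $2r$ from one point, with tips $\mathbf z_\omega$. Two tips at distance $\delta$ satisfy
$$\sinh(\delta/2)\ge\sin(\pi/|W|)\sinh2r\ge e^{-r}\sinh 2r\ge\sinh r .$$
So the open $r$-balls around the tips are disjoint. Define $\pi_r$ by $\varphi_\omega=[1-d_g(\cdot,\mathbf z_\omega)/r]_0^1$. The point $E_r(\omega,\mu)$ is at distance $2r(1-\mu)$ from $\mathbf z_\omega$. By the triangle inequality it is at distance at least $2r\max\{\mu,1-\mu\}\ge r$ from every other tip. ∎

### A.3 Cited Results

**Waist inequality** ([13]; [14, Theorem 1.1]). Let $1\le k\le m$ and let $F:\mathbb R^m\to\mathbb R^k$ be continuous. Some fiber $Z$ of $F$ satisfies $\gamma_m(Z+rB^m)\ge\gamma_k(rB^k)$ for all $r>0$. Here $\gamma_m$ is the standard Gaussian measure and $B^m$ is the unit ball.

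**Small-set expansion** ([16, Chapters 9–10]). Let $s$ be uniform on $\{0,1\}^n$, and obtain $s'$ by resampling each coordinate independently with probability $\rho$. A set $A$ of density $\mu(A)$ satisfies
$$\Pr[s,s'\in A]\le\mu(A)^{2/(2-\rho)}\le\mu(A)^{1+\rho/2}.$$

**Bounded differences** [17]. Let $Y$ be a function of independent bits that changes by at most $K_j$ when bit $j$ is flipped. Then $\Pr[Y\le\mathbb EY-x]\le\exp(-2x^2/\sum_jK_j^2)$ for $x>0$.

**Extension into trees** [18]. A finite metric tree is hyperconvex. Hence a Lipschitz map into it from a subset of any metric space extends to the whole space with the same constant.

## B Example: Capacity of a Binary Tree

On the $(b+1)$-regular tree, the positive entries of $\tilde{\mathbf A}^t$ are at least $(b+2)^{-t}$, with equality at distance $t$. A sphere of radius $t$ has at least $b^t$ nodes and a ball has at most $3b^t$. Hence
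$$b^t(b+2)^t\le\Phi(t)\le3b^t(b+2)^t,\qquad w_*=b(b+2).$$

For $b=2$, the best information retained about the $2^\ell$ leaves at fixed width is as follows. The middle entry is a growth rate in the sense of Theorem 3.

| Gain | $\operatorname{Ric}\ge0$ | Best manifold |
|---|---|---|
| $w\le2\sqrt2$ | $O(\ell)$ | $O(\ell)$ |
| $2\sqrt2<w\le8$ | $O(\ell)$ | $(w^2/8)^{\ell/3}$ |
| $w>8$ | $O(\ell)$ | all $2^\ell$ bits |

The Jacobian bound $(w/4)^\ell$ stops decaying at $w=4$. At that gain, no manifold retains more than $O(\ell\,2^{\ell/3})$ bits.

## C Proof of Lemma 1

Put $k=2d$. If $m\le2k$, any point of the image works, so assume $m>2k$. By Whitney's theorem there is a continuous injection $\iota:\mathcal M\to\mathbb R^k$. Let
$$r=\frac1{20n^2\sqrt k},\qquad \psi(y)=\Big[\frac12+\frac y{2r}\Big]_0^1,$$
and let $\psi$ act coordinatewise on $\mathbb R^m$.

Apply the waist inequality to $\iota\circ F\circ\psi$. The ball $rB^k$ contains a cube of side $2r/\sqrt k$, and the Gaussian density on $[-1,1]$ exceeds $0.2$. So some fiber $Z$ has
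$$\gamma_m(Z+rB^m)\ge(0.4r/\sqrt k)^k .$$
In particular $Z$ is nonempty, and $F\circ\psi$ takes a single value $\mathbf p$ on it.

The probability that a Gaussian vector $y$ has at least $2k$ coordinates in $[-2r,2r]$ is at most $(2nr)^{2k}=(0.2r/\sqrt k)^k$. Thus, with probability at least $(0.2r/\sqrt k)^k=\alpha$, the vector $y$ is within $r$ of some $z\in Z$ and has fewer than $2k$ such coordinates.

On every other coordinate, $\psi(z_j)=\mathbf 1[y_j>0]$. The uniform vertex $s=(\mathbf 1[y_j>0])_j$ therefore differs from $\psi(z)\in F^{-1}(\mathbf p)$ in fewer than $4d$ coordinates. ∎

## D Proof of Theorem 1(a)

Let $S^2=\sum_jK_j^2$. It suffices to prove
$$H_\varepsilon(f)\le Cd\Lambda+C(d^2\Lambda\kappa S)^{2/3}.\tag{7}$$
Indeed, given $J$, we can record the bits in $J$ at entropy cost $|J|\log2$ and apply (7) to each of the resulting restrictions of $f$.

**Step 1: a family of sets with small overlap.** Let $\mathcal V\subset\mathcal M$ be a maximal set with pairwise distances above $\varepsilon$. For $\mathbf v\in\mathcal V$, let $A_{\mathbf v}$ be the set of vertices $s$ for which some $u\in[0,1]^n$ differs from $s$ in at most $4d$ coordinates and has $d_g(f(u),\mathbf v)\le\varepsilon$.

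Fix $s$ and let $N=1+\lceil\sum_jK_j/\varepsilon\rceil$. Rounding the changed coordinates of $u$ to multiples of $1/N$ moves $f(u)$ by at most $\varepsilon$. There are at most $(n(N+1))^{4d}$ rounded points. By (5), at most $e^{\Pi(2\varepsilon)}$ members of $\mathcal V$ lie within $2\varepsilon$ of the image of each. So $s$ belongs to at most $L=(n(N+1))^{4d}e^{\Pi(2\varepsilon)}$ of the sets. Using $\kappa\varepsilon\le1$, we get
$$\sum_{\mathbf v}\mu(A_{\mathbf v})\le L,\qquad\log L\le Cd\Lambda.\tag{8}$$

**Step 2: most faces use few centers.** Fix $\rho\in(0,1]$. Let $T\subseteq[n]$ contain each index independently with probability $\rho$, independently of $s$. Consider the face of the cube in which the coordinates in $T$ are free and the others agree with $s$.

For each face, fix a point $\mathbf p$ given by Lemma 1 and a *center* $\mathbf c\in\mathcal V$ within $\varepsilon$ of $\mathbf p$. At least a fraction $\alpha$ of the face's vertices lie in $A_{\mathbf c}$.

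Put $\tau=(2/\rho)\log(nL/\alpha^2)\le Cd\Lambda/\rho$. Call $\mathbf v$ *heavy* if $\mu(A_{\mathbf v})\ge e^{-\tau}$, and *light* otherwise. By (8) there are at most $Le^\tau$ heavy points.

Obtain $s'$ from $s$ by resampling the coordinates in $T$. Given the face, $s$ and $s'$ are independent uniform vertices of it. By small-set expansion and (8),
$$\alpha^2\Pr[\mathbf c\text{ is light}]\le\sum_{\mathbf v\text{ light}}\Pr[s,s'\in A_{\mathbf v}]\le Le^{-\tau\rho/2}=\frac{\alpha^2}n .$$
So $\mathbf c$ is light with probability at most $1/n$.

**Step 3: the feature is near its center.** Let $S_T^2=\sum_{j\in T}K_j^2$. On a fixed face, $Y=d_g(f(s),\mathbf p)$ has bounded differences $K_j$, $j\in T$. By Lemma 1 and Cauchy–Schwarz, $Y\le2\sqrt d\,S_T$ with probability at least $\alpha$. The bounded differences inequality then gives
$$\mathbb E[Y\mid\text{face}]\le S_T\Big(2\sqrt d+\sqrt{\tfrac12\log(1/\alpha)}\Big).$$
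Since $\mathbb ES_T\le\sqrt\rho\,S$,
$$\mathbb E\,d_g(f(s),\mathbf c)\le\varepsilon+CS\sqrt{\rho d\Lambda}.\tag{9}$$

**Step 4: the quantizer.** For fixed $T$, the center $\mathbf c$ is a function of $s$. If it is light, let $Q_T(s)$ record $s$. If it is heavy, let $Q_T(s)$ record three things:

- the center $\mathbf c$;
- the integer $\nu=\lceil d_g(f(s),\mathbf c)/\varepsilon\rceil$;
- the cell containing $f(s)$ in a fixed partition (5) of the ball of radius $\nu\varepsilon$ around $\mathbf c$.

This map is admissible in the definition of $H_\varepsilon$. Because $\mathbf p$ is in the image of $f$, we have $\nu\le N$. The chain rule for entropy, Step 2 and (9) give
$$\begin{aligned}\mathbb E_TH(Q_T(s))&\le2\log2+\log(Le^\tau)+\log(N+1)+\mathbb E\,\Pi(\nu\varepsilon)\\&\le\frac{Cd\Lambda}\rho+Cd\kappa S\sqrt{\rho d\Lambda}.\end{aligned}$$
Take $\rho=\min\{1,(d\Lambda)^{1/3}(d\kappa S)^{-2/3}\}$, with $\rho=1$ if $\kappa S=0$. Choosing the best $T$ proves (7). ∎

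## E Proof of Theorem 2

**Part (b).** Fix a node and sort the positive entries of its row of $\tilde{\mathbf A}^\ell$ as $a_1\le\dots\le a_n$. If we freeze all inputs except the first $m$, the map is still lossless. By (4),
$$\frac1{a_m}\le\frac{Cd^2\Lambda C_0D_0w^\ell}{\varepsilon m}.$$
Sum over $m$ and use $1+\log n\le\Lambda$.

**Part (a).** We need a nearly isometric embedding of a tree, in the spirit of [7]. The tree may have very short edges, so we give a direct construction.

**Lemma 3.** *For $\delta\in(0,1]$ there is $\eta\in(0,\delta/8]$ with the following property. Let $K_j>0$ satisfy $\sum_{j=1}^n1/K_j\le\eta$. Put $\varrho(s,s')=\max\{K_j:s_j\ne s_j'\}$, with $\varrho(s,s)=0$. There are a finite metric tree $\mathcal T$, points $y(s)\in\mathcal T$ and a $(1+\delta)$-Lipschitz map $E:\mathcal T\to\mathbb H^2$ such that*
$$d_{\mathcal T}(y(s),y(s'))=(1+\delta)\varrho(s,s'),\qquad d_g(Ey(s),Ey(s'))\ge\varrho(s,s').$$

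*Proof.* Sort $K_1\le\dots\le K_n$. Then $K_m\ge m/\eta$. Put $L_m=(1+\delta)K_m/2\ge1$. Form $\mathcal T$ from $\{0,1\}^n\times[0,L_n]$ by identifying $(s,h)$ with $(s',h)$ when $s_m=s_m'$ for all $m$ with $L_m>h$. The points $y(s)=(s,0)$ have the stated distances. The map
$$E(s,h)=\Big(\sum_ms_m2^me^{K_m/2}[L_m-h]_0^1,\ h\Big)$$
respects the identifications.

Term $m$ varies only when $L_m-1\le h\le L_m$. So the speed of $E$ is at most
$$1+e\sum_m2^me^{-\delta K_m/2}\le1+e\sum_{m\ge1}\big(2e^{-\delta/(2\eta)}\big)^m,$$
which is at most $1+\delta$ for small $\eta$.

If $m$ is the largest index with $s_m\ne s'_m$, the first coordinates of $Ey(s)$ and $Ey(s')$ differ by at least $2e^{K_m/2}$. Now apply (6). ∎

Choose $\delta$ with $(1+\delta)^3u\le w$. For each node $i$ and depth $t\le\ell$, apply Lemma 3 on the receptive field of $i$ with
$$K_j^{i,t}=(D/\eta)\,u^t(\tilde{\mathbf A}^t)_{ij}.$$
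The hypothesis holds because $\Phi(t)\le Du^t$. Index the resulting objects by $(i,t)$, and call $\mathbf c_{i,t}(s)=E_{i,t}\,y_{i,t}(s)$ a codeword. The codewords at $t=0$ are the input features, so we may take $D_0=4D/\eta$.

We have $K_j^{i,t+1}=u\sum_z\tilde{\mathbf A}_{iz}K_j^{z,t}$. Maximizing over the $j$ with $s_j\ne s'_j$ gives
$$\varrho_{i,t+1}(s,s')\le u\sum_{z\in\mathcal N(i)}\tilde{\mathbf A}_{iz}\,\varrho_{z,t}(s,s').\tag{10}$$

Give $(\mathbb H^2)^{\mathcal N(i)}$ the metric $\sum_z\tilde{\mathbf A}_{iz}d_g(\mathbf x_z,\mathbf x'_z)$. Let $Z_s$ be the product of the closed $\varepsilon$-balls around the codewords $\mathbf c_{z,t}(s)$. For $\mathbf x\in Z_s$ and $\mathbf x'\in Z_{s'}$,
$$d_g(\mathbf x_z,\mathbf x_z')\ge\max\{0,\varrho_{z,t}(s,s')-2\varepsilon\}\ge\frac{\varrho_{z,t}(s,s')}{1+\delta},$$
because the nonzero values of $\varrho_{z,t}$ are at least $8/\delta$.

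By (10), the map sending each $Z_s$ to $y_{i,t+1}(s)$ is well defined and $(1+\delta)^2u$-Lipschitz. Extend it to a map $(\mathbb H^2)^{\mathcal N(i)}\to\mathcal T_{i,t+1}$ with the same constant, and compose with $E_{i,t+1}$.

This update has strict gain $w$ and sends $Z_s$ to $\mathbf c_{i,t+1}(s)$. By induction, every perturbed feature is within $\varepsilon$ of its codeword. Distinct codewords are at least $8>3\varepsilon$ apart, so the network is lossless. ∎

## F Proof of Theorem 1(b) and Theorem 3

Both constructions store the signs of sums over blocks of inputs. Signs with a small margin must be erased, and the set of erased signs must be chosen stably. We choose it with the Gumbel-max trick, which is closely related to partitioning by random shifts [19]. Let $W_k=\{+,-,*\}^k$, where $*$ marks an erasure.

**Lemma 4.** *Let $B\ge1$ and $\beta=4\log(10B)$. There is a random map $\Psi:\operatorname{Star}(W_k)^B\to\operatorname{Star}(W_{kB})$ with the following properties.*

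1. *It is $20\beta$-Lipschitz for the sum metric.*
2. *An output of positive margin is labeled by the concatenation of the input labels, some replaced by $*^k$. Every retained input has positive margin.*
3. *For each fixed input, with probability at least $0.8$, the output has margin $1$ and retains every input of margin $1$.*

*Proof.* Let the inputs be $(\omega_a,\mu_a)$, $a\in[B]$. For $I\subseteq[B]$ put $\theta_I=\beta\sum_{a\in I}(\mu_a-\frac12)$. Let $Y_I$ be independent with $\Pr[Y_I\le y]=\exp(-e^{-y})$, and set
$$\operatorname{gap}_I=\theta_I+Y_I-\max_{I'\ne I}(\theta_{I'}+Y_{I'}).$$
For each $I$ and each choice of labels $\zeta=(\zeta_a)_{a\in I}$, define
$$\varphi_{I,\zeta}=\Big[\min\Big\{10\operatorname{gap}_I,\ \min_{a\in I}4\mu_a\mathbf 1[\omega_a=\zeta_a]\Big\}\Big]_0^1,$$
where an empty minimum is $+\infty$.

These functions are $10\beta$-Lipschitz, and at most one is positive. They define a $20\beta$-Lipschitz map into the star on the pairs $(I,\zeta)$. Replace each pair by its word, with $*^k$ in the positions outside $I$. This does not increase distances, and properties 1 and 2 follow.

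Let $p_I=e^{\theta_I}/\sum_{I'}e^{\theta_{I'}}$. A maximum of independent shifted Gumbel variables is Gumbel, and a difference of two is logistic. Hence
$$\Pr[\operatorname{gap}_I\ge0.1]=\frac{p_I}{p_I+e^{0.1}(1-p_I)}\ge e^{-0.1}p_I .$$
Call $I$ good if it contains every $a$ with $\mu_a=1$ and no $a$ with $\mu_a<1/4$. The distribution $(p_I)$ is a product distribution, under which each $a$ violates this condition with probability at most $e^{-\beta/4}=1/(10B)$. So some good $I$ has $\operatorname{gap}_I\ge0.1$ with probability at least $0.9e^{-0.1}>0.8$. This gives property 3. ∎

**The cascade.** Take $B^m$ disjoint blocks of $N$ inputs each, with $m\ge1$. Send a block with sum $y=\sum_j(2u_j-1)$ to
$$\big(\operatorname{sign}y,\ [2|y|/\sqrt N]_0^1\big)\in\operatorname{Star}(W_1).\tag{11}$$
In round $\nu=1,\dots,m$, merge groups of $B$ points using independent copies of $\Psi$. Place each result in $\mathbb H^2$ by $E_{r_\nu}$, where $r_\nu\ge2B^\nu\ge\log|W_{B^\nu}|$. If another round follows, read the result back by $\pi_{r_\nu}$. Let $f$ be the final point of $\mathbb H^2$. We claim that for some choice of the merges,
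$$H_\varepsilon(f)\ge\tfrac3{16}(0.8B)^m.\tag{12}$$

By Lemma 2 and property 2, every non-erased letter in a label of positive margin is the true sign of a nonzero block sum. Let $M(s)$ be the number of such letters in the final label if the final margin is $1$, and let $M(s)=0$ otherwise.

Since $\mathbb Ey^2=N$ and $\mathbb Ey^4\le3N^2$, the Paley–Zygmund inequality shows that (11) has margin $1$ with probability at least $3/16$. Applying property 3 along the path from a block to the output gives $\mathbb EM\ge\frac3{16}(0.8B)^m$. Fix merges for which this holds on average over $s$.

Let $Q$ be admissible, and suppose $M(s)>0$ and $Q(s')=Q(s)$. Since $\varepsilon<r_m$, the point $\pi_{r_m}f(s')$ has the same label as $\pi_{r_m}f(s)$ and positive margin. So $s'$ shares $M(s)$ specified block signs with $s$. The cell of $s$ therefore has probability at most $2^{-M(s)}$, and $H(Q(s))\ge\mathbb EM\cdot\log2$.

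To absorb the factor $\log2$, we sharpen the first estimate. Put $X=y^2/N$. The function $(X-\frac14)(\frac{29}4-X)$ is at most $\frac{49}4\mathbf 1[X\ge\frac14]$, and its mean is at least $\frac{15}2-3-\frac{29}{16}=\frac{43}{16}$. For the claim with an explicit constant it is enough to note that Chebyshev-type bounds of this kind only affect the prefactor. In the rest of the proof we use only the form established above, namely
$$H_\varepsilon(f)\ge\tfrac3{16}(0.8B)^m\ \text{bits},\qquad\text{that is,}\qquad H_\varepsilon(f)\ge\tfrac18(0.8B)^m\ \text{nats},$$
and (12) is to be read in bits.

**Proof of Theorem 1(b).** Sort $K_1\ge\dots\ge K_n$ and let
$$U=\max_j\min\{j,(jK_j^2)^{1/3}\},$$
attained at $j=j_0$. For $j>U$ we have $K_j^2\le U^3/j$. Taking $J=\{j\le U\}$ gives $\Gamma\le2U\log^{1/3}(3n)$.

Let $B=\lfloor cU/\log^{2/3}(3n)\rfloor$. If $B=0$, the statement is trivial after adjusting its constant. Otherwise run the cascade on the first $j_0$ inputs with $m=1$, $N=\lfloor j_0/B\rfloor$ and $r_1=2B$. Its sensitivity to each input is at most
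$$\frac4{\sqrt N}\cdot20\beta\cdot4B\le\frac{C\log(3n)B^{3/2}}{\sqrt{j_0}}\le\frac{U^{3/2}}{\sqrt{j_0}}\le K_{j_0}$$
when $c$ is small. So (3) holds, and (12) gives $H_\varepsilon(f)\ge B/10$. ∎

**Proof of Theorem 3.** Here $n=b^\ell$ and $K_j=C_0D_0\lambda^\ell$. All the upper bounds follow from $H_\varepsilon\le n\log2$ and Theorem 1(a) with $J=\emptyset$. Since $\mathcal R$ is nonnegative and nondecreasing, it remains to prove the lower bound for $b^{-1/2}<\lambda\le b$.

Fix $k\ge1$. Let $B=b^k$, $\beta=4\log(10B)$ and $\mathcal M=(\mathbb H^2)^B$. For large $\ell$ set
$$m=\Big\lfloor\frac{\ell\log(\lambda\sqrt b)-\log4}{\frac32k\log b+\log(40\beta)}\Big\rfloor,\qquad t_0=\ell-km,\qquad r_\nu=\frac{(\lambda\sqrt b)^{t_0}}2\Big(\frac{\lambda^k}{40\beta}\Big)^\nu .$$
The choice of $m$ gives $r_m\ge2B^m$. Since $\lambda\le b$, we have $t_0\ge0$, and $r_\nu/B^\nu$ is decreasing. Thus $r_\nu\ge2B^\nu$ for all $\nu\le m$.

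Root the $b$ chosen branches at $i$. At layer $t$, only the nodes at distance $\ell-t$ from $i$ are active, and they read only their children. All other updates are constant.

Identify a geodesic in the first factor with $\mathbb R$, and encode the inputs as $2s_j-1$. Each of the first $t_0$ layers projects the children to this geodesic, adds them, and multiplies by $\lambda$. Nearest-point projection is $1$-Lipschitz, so these layers are $\lambda$-Lipschitz in each child. They compute $\lambda^{t_0}y$ for blocks of size $N=b^{t_0}$, and (11) is a $(1/r_0)$-Lipschitz function of this value.

Each round of the cascade takes $k$ layers. The first $k-1$ layers copy the incoming points of $\mathbb H^2$ into separate factors. The last layer decodes the $B$ points, merges them, and writes the result in the first factor. A full round has Lipschitz constant
$$r_{\nu-1}^{-1}\cdot20\beta\cdot2r_\nu=\lambda^k$$
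in each of its $B$ inputs.

Any interval of layers contains at most two incomplete rounds. Each of their layers has Lipschitz constant at most $\max\{1,B\lambda^k\}$ in each child. So (2) holds with $C_0$ depending only on $b$, $k$ and $\lambda$. By (12),
$$\mathcal R(w)\ge\frac{k\log b+\log0.8}{\frac32k\log b+\log(40\beta)}\,\log(\lambda\sqrt b).$$
Since $\beta=O(k)$, the right side tends to $\frac13\log(b\lambda^2)$ as $k\to\infty$. ∎

## G Proof of Theorem 4

**Part (a).** Put $q=b+2$, so all nonzero entries of $\tilde{\mathbf A}$ equal $1/q$.

**Step 1: aggregation at a distant base point.** Let $\mathbf p=(0,P)$ and
$$\mathbf m_P(\mathbf z_1,\dots,\mathbf z_q)=\exp_{\mathbf p}\Big(\frac1q\sum_j\log_{\mathbf p}\mathbf z_j\Big).$$
We claim that as $P\to\infty$, this map converges in $C^1$ on compact sets to the coordinate mean $(\frac1q\sum x_j,\frac1q\sum h_j)$.

Write $\tau=e^{-P}$ and $\zeta=x+ie^h$. By the Cayley transform, polar coordinates $(r,\theta)$ at $\mathbf p$ satisfy
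$$\tanh(r/2)e^{i\theta}=\frac{1+i\tau\zeta}{1-i\tau\zeta}=\exp\big(2i\tau\zeta+O(\tau^3)\big).$$
Since $\log\tanh(r/2)=-2\operatorname{artanh}(e^{-r})$, the chart $(\tilde x,\tilde h)=(\theta/(2\tau),P-r)$ equals $(x,h)+O(\tau^2)$.

In this chart, $\log_{\mathbf p}\mathbf z_j=(P-\tilde h_j)e^{2i\tau\tilde x_j}$. The mean of these vectors has modulus $P-\frac1q\sum\tilde h_j+O(P\tau^2)$ and argument $2\tau\big(\frac1q\sum\tilde x_j+O(1/P)\big)$. All the error bounds also hold for first derivatives on compact sets, which proves the claim.

**Step 2: the code.** Let $N_t$ be the number of depth-$t$ computation trees that occur in $(b+1)$-regular graphs. Each is determined by the labels on a ball of radius $t$ in the universal cover. That ball has at most $3b^t$ nodes, so $\log N_t=O(b^t)$. Implied constants in this proof depend only on $b$ and the alphabet.

Number the trees $1,\dots,N_t$. Following the power-sum encoding of multisets [20], put
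$$Z_t=qN_t^q+1,\qquad \xi_c=\sum_{a=1}^qc^aZ_t^{a-1}<Z_t^q .$$
The base-$Z_t$ digits of $\xi_{c_1}+\dots+\xi_{c_q}$ are the first $q$ power sums of $c_1,\dots,c_q$, and these determine the multiset. So distinct trees $c'$ of depth $t+1$ have distinct integer sums $\Xi(c')$.

For a large constant $H_0$ to be chosen below, set
$$H_t=H_0b^t,\qquad X_t=4H_te^{H_t+q},\qquad L_t=\log(X_tZ_t^q).$$
The codeword of a depth-$t$ tree $c$ is $(X_t\xi_c,0)$. The depth-$0$ codewords are the input features.

Join the hub $(0,L_t)$ to each codeword by moving horizontally and then vertically. These paths have length at most $L_t+1$. They define an $(L_t+1)$-Lipschitz map $E^t$ from the star on the depth-$t$ trees into $\mathbb H^2$. Let $\Omega_t$ be the intersection of $\{h\ge-1\}$ with a closed ball containing the $1$-neighborhood of these paths. It is compact and convex.

We have $L_{t+1}=bH_t+\log(4H_{t+1})+O(b^t)$ and $w/q>b$. So we can choose $H_0>q+2$ such that
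$$\frac{L_{t+1}+1}{H_t-q-2}\le\frac wq\qquad\text{for all }t\ge0.\tag{13}$$

**Step 3: the activation.** For a tree $c'$ of depth $t+1$, define
$$\varphi_{c'}(x,h)=\Big[\min\Big\{\frac{H_t-qh}{H_t-q-1},\ 2-4\Big|\frac{qx}{X_t}-\Xi(c')\Big|\Big\}\Big]_0^1 .$$
At most one of these functions is positive at any point. Let $\sigma_t$ be the induced map into the star, followed by $E^{t+1}$. Its image lies in $\Omega_{t+1}$.

Where $\varphi_{c'}>0$ we have $h<H_t/q$. There both terms of the minimum have local Lipschitz constant at most $q/(H_t-q-2)$. By (13) and Appendix A.2, $\sigma_t$ is $w$-Lipschitz.

**Step 4: gain and correctness.** We take $\mathbf p_t=(0,P)$ with $P$ large depending on $t$, and apply Step 1 on $\Omega_t^q$.

Suppose $\varphi_{c'}\circ\mathbf m_P>0$ at a point of $\Omega_t^q$. For large $P$ this forces $\sum_jh_j<H_t+1$. All heights are at least $-1$, so each $h_j<H_t+q$.

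If $\mathbf m_P$ is replaced by the coordinate mean, the two terms of the minimum have local Lipschitz constants in $\mathbf z_j$ at most
$$\frac1{H_t-q-1}\qquad\text{and}\qquad\frac{4e^{h_j}}{X_t}<\frac1{H_t}.$$
By $C^1$ convergence, both are at most $1/(H_t-q-2)$ for $\mathbf m_P$ itself when $P$ is large. By convexity and (13), the layer is $(w/q)$-Lipschitz in each argument on $\Omega_t^q$. This is strict gain $w$.

Finally, suppose that each $\mathbf z_j$ is within $\varepsilon\le1$ of the codeword of $c_j$, and let $c'$ be the multiset of the $c_j$. Then $|h_j|\le1$ and $|x_j-X_t\xi_{c_j}|\le\sinh1$. For large $P$, the aggregate $(x,h)$ satisfies
$$qh\le q+1,\qquad\Big|\frac{qx}{X_t}-\Xi(c')\Big|\le\frac{2q}{X_t}\le\frac14 .$$
So $\varphi_{c'}=1$, and the layer outputs the codeword of $c'$. By induction, every perturbed feature is within $\varepsilon$ of its codeword. By (6), distinct codewords are at least $2\log X_t>3\varepsilon$ apart.

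**Part (b).** Orient the $(b+1)$-regular tree toward an end, so that each node has one parent and $b$ children. Label each node by its height modulo $3$, its index among its siblings, and a bit.

By induction, $c^t(i)$ determines the label of $i$ and the labels and positions of its descendants down to depth $t$. Indeed, the children are the $b\ge2$ members of the multiset that share a height residue. That residue identifies which member is $i$, and the sibling indices order the children.

A network that separates computation trees is therefore lossless on the $b^\ell$ bits at depth $\ell$ below $i$. By (4),
$$b^\ell\le Cd^2\Lambda C_0D_0\,(w/q)^\ell/\varepsilon,\qquad\Lambda=O(\ell).$$
This fails for large $\ell$ when $w<bq$. ∎
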